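# The Rate of Forgetting Needed for Decentralized Learning in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper determines how quickly learning automata must forget in order to control an unknown finite Markov chain. In the scheme of Wheeler and Narendra, the response to an action is its accumulated reward divided by its accumulated time. Here the $j$th most recent use of the action is given a nonincreasing weight $w_j$. It is shown that the automata are ε-optimal in every ergodic chain if and only if $w_1+\cdots+w_m$ is unbounded and slowly varying. In that case the probability of error is exponentially small in the reciprocal of the step size. Otherwise almost the entire reward can be lost in a chain with at most three states. Among the power laws $w_j=j^{-s}$, only $s=1$ succeeds. The original scheme is the case $s=0$, so its convergence theorem is false as stated.**

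## I. Introduction

A decision maker that learns alongside others gathers its evidence in a changing environment, and must decide how long that evidence should count. This paper settles the question for the scheme of Wheeler and Narendra [1], which places a linear reward-inaction automaton at each state of a controlled Markov chain. The principal result (Theorem 4) is a dichotomy. For every fixed law of forgetting, the worst-case loss at small step sizes is either zero or the whole range of the rewards, and a simple test on the weights tells which.

The automata of [1] forget nothing. Theorem 3 of that paper asserts that they are ε-optimal in every ergodic chain. The assertion has become part of the theory of learning automata [2] and has been extended to Markov games [3]. Chang [4] observed that its proof is incomplete, retained the conclusion under a condition making the optimal policy unique, and proposed a different algorithm. It is shown below that the conclusion fails even with a unique optimal policy. In an explicit three-state chain, the probability of a wrong limit tends to one as the step size decreases. With suitable forgetting the conclusion holds, and uniqueness is not needed.

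Several earlier results bear on the problem. Konda and Borkar [5] proved convergence of actor-critic methods whose estimates move faster than the policy. Bhatnagar, Borkar, and Guin [6] showed for discounted problems that the opposite ordering also works, provided every action is sampled with positive frequency. Oliviers and Vinnicombe [7] gave examples in which Monte Carlo control with sample averages fails under specially designed sampling rules. Xu and Yun [8] found that the ratio of the forgetting rate to the updating rate governs the performance of a single reward-matching agent. That an unfavorable estimate can persist because it discourages further trials is the "hot stove" effect of Denrell and March [9]. These works do not treat the response of [1]. The results here use no imposed exploration and give a condition that is both necessary and sufficient.

The problem is stated in Section II, and three lemmas on the learning process are given in Section III. Section IV establishes convergence. Section V presents the two ways in which learning fails and derives the principal result.

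## II. Control of Markov Chains with Fading Memory

Let $\{x_n\}$ be a controlled chain on the states $1,\dots,N$, each with finitely many actions. Action $k$ in state $i$ leads to state $j$ with probability $t^i_j(k)$ and reward $r^i_j(k)\in[0,1]$.

*Assumption 1:* Every stationary nonrandomized policy gives an ergodic (irreducible and aperiodic) chain.

Let $S$ be the set of all $p=(p^1,\dots,p^N)$, where $p^i$ is a probability vector on the actions of state $i$. If actions are drawn from a fixed $p\in S$, the chain has a stationary distribution $\pi(p)>0$ and a reward per step $J(p)$. Let $J^*=\max_S J$.

A *cycle* of state $i$ runs from one visit to $i$ until the next. It is a cycle of $(i,k)$ if it begins with action $k$. Let $s_m$, $R_m$, and $T_m$ be the starting time, total reward, and duration of the $m$th cycle of $(i,k)$. A *memory* is a sequence
$$1=w_1\ge w_2\ge\cdots\ge0,\qquad W_m\triangleq w_1+\cdots+w_m .$$
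When the $m$th cycle of $(i,k)$ ends, the automaton $A_i$ forms the response
$$\beta_m=\frac{\sum_{j=1}^m w_jR_{m+1-j}}{\sum_{j=1}^m w_jT_{m+1-j}}\in[0,1]. \tag{1}$$
The index $j$ is called the *lag*. The automaton then makes the reward-inaction update
$$p^i\leftarrow p^i+a\beta_m(e_k-p^i), \tag{2}$$
where $0<a<1$ and $e_k$ is the $k$th unit vector, and draws its next action from the new $p^i$. The probabilities in force when the action $u_n$ is drawn at time $n$ are denoted by $p(n)$. All components of $p(0)$ are positive. The scheme $T1$ of [1] is the case $w_j\equiv1$.

*Statement of the Problem:* Define the worst-case loss of a memory by
$$\Lambda=\sup\ \limsup_{a\to0}\Big[J^*-\liminf_{n\to\infty}E\,J(p(n))\Big], \tag{3}$$
the supremum being over all chains satisfying Assumption 1 and all initial conditions. Thus $0\le\Lambda\le1$, and $\Lambda=0$ means ε-optimality in every ergodic chain. The problem is to find $\Lambda$.

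It is useful to allow the memory to depend on $a$. Two conditions will appear, each required for every $\lambda>0$, with $\ell=\lceil\lambda/a\rceil$ and $a\to0$:
$$\text{(C1)}\quad W_\ell\to\infty,\qquad\qquad\text{(C2)}\quad \ell w_\ell/W_\ell\to0 .$$

*Comments:*

i) An appreciable change in $p$ takes on the order of $1/a$ cycles. Condition (C1) makes the response an average of many cycles on this scale. Condition (C2) places nearly all of the weight on the most recent small fraction of them.

ii) Suppose the memory is *fixed*, i.e., independent of $a$. Then (C1) says that $W_m\to\infty$. Since $mw_{2m}\le W_{2m}-W_m\le mw_m$, (C2) says that $W_{2m}/W_m\to1$, which is slow variation of $W_m$.

## III. Properties of the Learning Process

An event holds *with overwhelming probability* (w.o.p.) if, for some $c>0$, its probability is at least $1-e^{-c/a}$ for all small $a$. All statements remain valid if $a$ is restricted to a sequence tending to zero. The letter $K$ denotes constants depending only on the chain.

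Individual responses cannot all be accurate over an infinite run. The following weaker property is enough.

*Definition:* A nonnegative sequence $y_1,y_2,\dots$ is *$\delta$-sparse* if
$$\sum_{m\in I}y_m\le\delta\,(|I|+1/a)$$
for every finite interval $I$ of positive integers with $\min I\le a^{-4}$. Finite sequences are extended by zeros.

Sparseness parameters add when sequences are added. Decreasing the terms, or shifting them to the right, preserves sparseness.

*Accuracy of the Responses:* Let $R^i_k(p)$ and $T^i_k(p)$ be the expected reward and duration of a cycle of $(i,k)$ when $p$ is held fixed, and put $J^i_k=R^i_k/T^i_k$. These functions, like $\pi$ and $J$, are obtained from nonsingular linear systems and are smooth on $S$. Also $1\le T^i_k\le K$. The noise-free version of (1) is
$$\bar\beta_m=\frac{\sum_{j\le m} w_jR^i_k(p(s_{m+1-j}))}{\sum_{j\le m} w_jT^i_k(p(s_{m+1-j}))}. \tag{4}$$
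It is an average of the numbers $J^i_k(p(s_{m+1-j}))$ in which lag $j$ has a share of at most $Kw_j/W_m$.

**Lemma 1:** Assume (C1) and let $\delta>0$. Then w.o.p. the sequence $|\beta_m-\bar\beta_m|$ is $\delta$-sparse for every $(i,k)$.

*Elimination of Actions:* Fix a state with $r$ actions and a subset $B$ of them. For this lemma, number all cycles of the state consecutively, whatever their actions. Let $q_m$ be the probability of $B$ at the start of cycle $m$, let $\chi_m$ be the indicator that its action lies in $B$, and let $\beta_m$ be its response. Given $0<\Delta\le g\le1-\Delta$, define the *defect* of the cycle by
$$d_m=\begin{cases}(\beta_m-g+\Delta)^+&\text{if }\chi_m=1,\\ (g+\Delta-\beta_m)^+&\text{if }\chi_m=0.\end{cases}$$
Thus $d_m\le1$. Let $\nu$ be a random index such that $\{\nu=m\}$ is decided before the action of cycle $m$ is drawn.

**Lemma 2:** Let $0<\theta\le1/2$ and $\delta=\Delta\theta/(48r)$. For any memory, w.o.p. the following holds for all $n$ with $\nu\le n\le\infty$. Suppose that $\nu\le a^{-2}$ and $q_\nu\le\theta$. Suppose also that the successive defects of each action are $\delta$-sparse when those outside cycles $\nu,\dots,n$ are replaced by zero. Then
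$$q_m\le\tfrac98\theta\quad(\nu\le m\le n+1),\qquad \sum_{m=\nu}^nq_m\le\frac{2\theta}{a\Delta},\qquad \sum_{m=\nu}^n\chi_m\le\frac{2\theta}{a\Delta}. \tag{5}$$
In particular, if $n=\infty$, then $q_m\to0$ and $B$ is used finitely often.

*The Mean Motion:* Let $f$ solve $\dot f=F(f)$ with $f(0)=p(0)$, where
$$F^i_k(p)=\pi_i(p)\,p^i_k\Big[J^i_k(p)-\sum_lp^i_lJ^i_l(p)\Big]. \tag{6}$$

**Lemma 3:** Assume (C1) and (C2), and let $H,\eta>0$. Then w.o.p. $|p(n)-f(an)|\le\eta$ for all $n\le H/a$.

*Outline of Proofs:* For Lemma 1, the noise in every weighted sum is bounded by one reflected random walk with negative drift. For Lemma 2, the effect of the defects is bounded by the upward variation of $q_m$, and hence by the number of uses of $B$. For Lemma 3, (C2) removes the delay in (4), after which ordinary averaging applies. Complete proofs are in the Appendix.

## IV. Memories That Lead to Optimal Control

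### A. A Property of the Mean Motion

Let $v(p)$, with $v^N=0$, be the relative values of Howard [10]. Put
$$D^i_k(p)=\sum_jt^i_j(k)\big[r^i_j(k)+v^j(p)\big]-v^i(p)-J(p).$$
The pair $(J(p),v(p))$ is the unique solution of the evaluation equations $\sum_kp^i_kD^i_k=0$, $i=1,\dots,N$. Summing the one-step terms over a cycle, and averaging them under another policy $p'$, give respectively
$$D^i_k=T^i_k\,(J^i_k-J),\qquad J(p')-J(p)=\sum_i\pi_i(p')\sum_kp'^i_kD^i_k(p). \tag{7}$$
Call an action *optimal* if some optimal nonrandomized policy uses it. Let $S^*$ be the set of $p$ supported on optimal actions.

**Lemma 4:** The solution $f(t)$ approaches $S^*$. On $S^*$ one has $J=J^*$, while $J^i_k=J^*$ for optimal actions and $J^i_k<J^*$ for the others.

*Proof:* By (6), (7), and the evaluation equations,
$$\frac{d}{dt}J(f)=\sum_{i,k}\pi_i\dot f^i_kD^i_k=\sum_{i,k}\pi_i^2f^i_k\frac{(D^i_k)^2}{T^i_k}\ge0 .$$
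LaSalle's invariance principle shows that, on the connected limit set $\Omega$ of $f$, the gain $J$ is constant and $p^i_kD^i_k(p)=0$ for all $i,k$.

If $p\in\Omega$, then $(J(p),v(p))$ therefore solves the evaluation equations of every nonrandomized policy in the support of $p$. Hence $v$ takes finitely many values on $\Omega$ and is constant there. It follows that $D$ has a constant value $D^*$ on $\Omega$.

On $\Omega$ the bracket in (6) equals $D^{*i}_k/T^i_k$. If $D^{*i}_k>0$, the positive number $f^i_k(t)$ would eventually grow exponentially, which is impossible. (A related argument is used for softmax policy gradient in [11].) Thus $D^*\le0$.

By (7), $J=J^*$ on $\Omega$, and $p'$ is optimal exactly when it is supported on the zeros of $D^*$. These zeros are therefore the optimal actions, and $\Omega\subset S^*$. The values of $J$ and $v$ on $\Omega$ solve the evaluation equations of every $p\in S^*$. So $D=D^*$ on $S^*$, and (7) gives the remaining assertions. ∎

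### B. Convergence of the Automata

**Theorem 1:** Assume (C1) and (C2). For every chain satisfying Assumption 1 and every initial condition there is a constant $C$ such that, w.o.p., $J(p(n))\to J^*$ and nonoptimal actions are used at most $C/a$ times in the whole run.

*Proof:* Assume that some action is nonoptimal, since otherwise there is nothing to prove. Let $q^i(p)$ be the probability of the nonoptimal actions in state $i$. By Lemma 4 and compactness, there are $0<\Delta\le g\le1-\Delta$ and $0<\theta\le1/2$ such that, on
$$\mathcal U=\{p:\ q^i(p)\le2\theta\text{ for all }i\},$$
optimal actions have $J^i_k\ge g+\Delta$ and the others have $J^i_k\le g-\Delta$.

By Lemmas 3 and 4, there is an $H$ such that w.o.p. $q^i(p(n_0))\le\theta/2$ for all $i$, where $n_0=\lfloor H/a\rfloor$. Lemma 2 will be applied in each state, with $B$ the nonoptimal actions and $\nu$ the first cycle starting at or after $n_0$. For small $a$, $\nu\le a^{-2}$ and $q_\nu\le\theta/2+a\le\theta$. Let $\delta$ be the smallest of the resulting constants, and put $\ell=\lceil\delta/(4a)\rceil$.

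Let $n_1\le\infty$ be the first time after $n_0$ at which $p(n)\notin\mathcal U$. Consider the cycles of $(i,k)$ starting in $[n_0,n_1)$. The first $\ell$ of them have total defect at most $\ell\le\delta/(3a)$. For each later one, the cycles that began before $n_0$ have lags greater than $\ell$. Their total share in (4) is at most $Kn_0w_\ell/W_\ell$, which is below $\delta/3$ for small $a$ by (C2). All other cycles in (4) began in $\mathcal U$, so the defect is at most $|\beta_m-\bar\beta_m|+\delta/3$.

By Lemma 1 with parameter $\delta/3$, these defects are w.o.p. $\delta$-sparse. If $n_1$ were finite, the automaton updated at that time would have $q^i>2\theta$, contradicting $q_\nu\le\theta$ or (5). Hence $n_1=\infty$. Lemma 2 with $n=\infty$ gives $q^i(p(n))\to0$ and the bound on nonoptimal actions, with $C=H+2N\theta/\Delta$. ∎

*Comment:* The order $1/a$ of the exponent, familiar for a single automaton [12], cannot be improved. Suppose all rewards are at least $r_0>0$, and let a nonoptimal action have initial probability $p_0$. Since every response is at least $r_0$, this action is chosen at every visit with probability at least
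$$\prod_{m\ge0}\big[1-(1-p_0)(1-ar_0)^m\big]\ge p_0^{1/(ar_0)}.$$
Here the inequality $1-(1-p_0)x\ge p_0^x$ for $0\le x\le1$ was used.

## V. Memories That Fail

Both examples below start in state 1 with uniform action probabilities. They contain a reward $0<b\le1/2$ and a parameter $M\ge6$. Lemma 2 is applied in state 1 with
$$B=\{1\},\qquad g=b/2,\qquad\Delta=b/4 .$$

### A. Forgetting Too Slowly

*Example 1:* Let $\gamma=M^{-2}$.

| State | Action | Transition probabilities | Reward |
|---|---|---|---|
| 1 | 1 | $(0,\ 1,\ 0)$ | $1$ |
| 1 | 2 | $(1-\gamma,\ \gamma,\ 0)$ | $b$ |
| 2 | 1 | $(1-\gamma,\ 0,\ \gamma)$ | $1$ |
| 2 | 2 | $(0,\ 0,\ 1)$ | $1$ |
| 3 | only one | $(1/M,\ 0,\ 1-1/M)$ | $0$ |

Assumption 1 holds. Let $z=\gamma p^2_1+p^2_2$ be the probability of passing from state 2 to state 3. Then
$$J^1_1=\frac2{2+Mz},\qquad J^1_2=\frac{b+\gamma}{1+\gamma+\gamma Mz}\in\Big[\frac{3b}4,\ b+\gamma\Big]. \tag{8}$$
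The unique optimal policy uses action 1 in both states, and $J^*=2/(2+1/M)$.

**Theorem 2:** Suppose that one of the following holds.

i) The scheme is $T1$ and $M\ge320/b^2$.

ii) Along a sequence $a\to0$, (C1) holds and $\ell w_\ell/W_\ell\ge\kappa$ for $\ell=\lceil\lambda/a\rceil$, with $\kappa,\lambda>0$ fixed. The parameter $M$ is sufficiently large in terms of $b,\kappa,\lambda$.

Then in Example 1, w.o.p., $A_1$ uses its optimal action only finitely often, $p^1_1(n)\to0$, and
$$\limsup_{n\to\infty}J(p(n))\le b+M^{-2}.$$

*Proof:* Number the cycles of state 1 as in Lemma 2, and let $z_m$ be the value of $z$ at the start of cycle $m$. Each automaton with two actions is updated at most once per cycle, so
$$q_m\ge\tfrac12(1-a)^{m-1},\qquad z_m\ge\tfrac12(1-a)^{m-1}. \tag{9}$$
If $\chi_m=1$, let $\bar z_m$ be the mean of $z$, with weights $w_j$, over the cycles of action 1 up to and including this one. Its noise-free response is $2/(2+M\bar z_m)$. By (8), every noise-free response to action 2 is at least $g+\Delta$.

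Consider the statement
$$M\bar z_m\ge8/b\quad\text{for all }m\le n\text{ with }\chi_m=1. \tag{10}$$
Under (10), each defect up to cycle $n$ is at most the error $|\beta-\bar\beta|$ of that cycle. Lemma 1 then supplies the sparseness required by Lemma 2. It suffices to prove (10) for all $n$, since Lemma 2 with $\nu=1$, $\theta=1/2$, $n=\infty$ then gives the theorem. This is done by induction on $n$, within finitely many events that hold w.o.p.

*Case i):* For $n\le1/a$ and small $a$, (9) gives $z_n\ge1/6\ge b/40$, so (10) holds. Also by (9),
$$\liminf_{a\to0}\ a\sum_{m\le1/a}q_mz_m\ge\frac{1-e^{-2}}8>0.108 .$$
The martingale bound (A.1) of the Appendix shows that w.o.p. $\sum_{m\le1/a}\chi_mz_m\ge0.105/a$.

Let $n>1/a$ with $\chi_n=1$, and assume (10) for $n-1$. By (5), action 1 has been used at most $4/(ab)+1$ times through cycle $n$. All weights are equal, so for small $a$
$$\bar z_n\ge\frac{0.105\,b}{4+ab}\ge\frac b{40}.$$
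This is (10) for $n$.

*Case ii):* Define the following constants, none of which depends on $M$:
$$\theta=\min\Big\{\frac15,\frac{\lambda\Delta}8\Big\},\quad H=\frac2{\theta\Delta},\quad z_*=\frac{e^{-2H}}2,\quad c=\min\Big\{\frac12,\frac1{40\lambda}\Big\}.$$
Take $M\ge16/(bc\kappa z_*)$, noting that $\kappa\le1$. For $m\le H/a$, (9) gives $z_m\ge z_*$, so (10) holds in this range. Lemma 2, started at cycle 1 with the value $1/2$, gives $\sum_{m\le H/a}q_m\le1/(a\Delta)$. Hence the first index $\nu$ with $q_\nu\le\theta$ is at most $H/a$.

During the first $1/(4a)$ cycles, $q_m\ge1/4>\theta$. By (A.1), w.o.p. action 1 is used at least $1/(20a)$ times before $\nu$.

Let $n>H/a$ with $\chi_n=1$, and assume (10) for $n-1$. By Lemma 2 started at $\nu$, action 1 is used at most $\lambda/(4a)+1\le\ell/2$ times in cycles $\nu,\dots,n$. These uses have total weight at most $W_\ell\le\ell w_\ell/\kappa$. Of the uses before $\nu$, at least $\min\{\ell/2,1/(20a)\}\ge c\ell$ have lag at most $\ell$, so their weight is at least $c\ell w_\ell$. Consequently
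$$\bar z_n\ge\frac{c\kappa}{1+c\kappa}\,z_*\ge\frac{c\kappa z_*}2,$$
which is (10) for $n$. ∎

*Comments:*

i) For $b=1/2$ and $M=1280$, the gains of the four policies, with $A_1$ choosing the row, are approximately
$$\begin{bmatrix}0.9996&0.0016\\0.5000&0.4996\end{bmatrix}.$$
This game has a unique equilibrium, yet $T1$ ends in the second row w.o.p. By the strong law of large numbers, the reward actually earned per step and the response to $A_1$ are then also at most $b+M^{-2}$ in the limit. Theorem 3 of [1] therefore fails.

ii) The step at fault is in [1, Section IV-C], where the responses are replaced by their presumed limits, the gains of the policies. In Example 1, action 1 looks poor while $A_2$ is still untrained. It is then tried too seldom for later evidence ever to outweigh this record.

### B. Forgetting Too Quickly

*Example 2:* Let $0<\gamma<1$.

| State | Action | Transition probabilities | Reward |
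|---|---|---|---|
| 1 | 1 | $(1-\gamma,\ \gamma)$ | $0$ |
| 1 | 2 | $(1-\gamma/M^2,\ \gamma/M^2)$ | $b$ |
| 2 | only one | $(\gamma/M,\ 1-\gamma/M)$ | $1$ |

Assumption 1 holds. For every $\gamma$, action 1 has gain $M/(M+1)$ and action 2 has gain $(bM+1)/(M+1)$.

**Theorem 3:** Suppose that $w_j\le\bar w_j$, where $\bar w$ is summable and independent of $a$. Given $b$ and $M$, there is a $\gamma$ such that in Example 2, w.o.p., $p^1_1(n)\to0$.

*Proof:* Every response to action 2 is at least $b$, so its defects vanish. Let $y_m$ be the time spent in state 2 during the $m$th cycle of action 1, with $y_m=0$ if there is no such cycle. Given that the cycle occurs, $y_m$ has mean $M$, has a geometric tail, and is positive with probability $\gamma$. Apply (A.1) from each starting index up to $a^{-4}$. It follows that w.o.p. $\mathbf 1\{y_m>0\}$ is $2\gamma$-sparse and $y_m$ is $2M$-sparse.

The denominator of (1) is at least one, and the response is at most one. So, for any $j_0$, the $m$th response to action 1 is at most
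$$\sum_{j\le j_0}\mathbf 1\{y_{m+1-j}>0\}+\sum_{j>j_0}\bar w_j\,y_{m+1-j}.$$
Its defects are therefore sparse with parameter $2\gamma j_0+2M\sum_{j>j_0}\bar w_j$. The constant $\delta$ of Lemma 2, with $\theta=1/2$, depends only on $b$. Choose $j_0$ and then $\gamma$ to make the parameter less than $\delta$, and apply that lemma with $\nu=1$ and $n=\infty$. ∎

### C. The Characterization

**Theorem 4:**

i) For a fixed memory,
$$\Lambda=\begin{cases}0&\text{if }W_m\to\infty\text{ and }W_{2m}/W_m\to1,\\ 1&\text{otherwise.}\end{cases}$$
In particular, the memory $w_j=j^{-s}$, $s\ge0$, is ε-optimal in every ergodic chain if and only if $s=1$.

ii) Let $L=L(a)$ be a positive integer. Take either the window $w_j=\mathbf 1\{j\le L\}$ or the geometric memory $w_j=(1-1/L)^{j-1}$. Then $\Lambda=0$ if $L\to\infty$ and $aL\to0$, and $\Lambda=1$ otherwise.

Whenever $\Lambda=1$, this value is approached by chains with at most three states and at most two actions per state, started from uniform probabilities.

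*Proof:* Theorem 1 gives $\Lambda=0$ under (C1) and (C2). Theorems 2 and 3 give $\Lambda=1$ whenever they apply along a sequence $a\to0$, because $b$ may be arbitrarily small and $M$ arbitrarily large.

For i), the stated conditions are (C1) and (C2). If $W_m$ is bounded, Theorem 3 applies. If it is unbounded but not slowly varying, then $mw_m/W_m\ge\kappa>0$ for infinitely many $m$. Theorem 2 applies with $a=1/m$ and $\lambda=1$. For power laws, $W_m$ is bounded when $s>1$, $W_m\sim\log m$ when $s=1$, and $W_{2m}/W_m\to2^{1-s}$ when $s<1$.

For ii), both memories satisfy
$$\tfrac12\min\{\ell,L\}\le W_\ell\le\ell,\qquad 1-\frac{\ell-1}L\le w_\ell\le e^{1-\ell/L}.$$
Thus $L\to\infty$ and $aL\to0$ imply (C1) and (C2). Otherwise there is a sequence $a\to0$ along which either $L$ is bounded or $aL\ge c>0$. In the first case Theorem 3 applies. In the second, (C1) holds and Theorem 2 applies with $\lambda=c/2$ and $\kappa=1/2$. ∎

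## VI. Conclusion and Comments

Automata that see only the rewards and durations of their own cycles can control any ergodic chain, provided they forget at the proper rate. Too little memory misjudges rare long cycles. Too much preserves judgments formed before the other automata had learned.

i) Forgetting requires no information beyond that supplied by the coordinator of [1].

ii) The geometric memory with $L=\lceil a^{-1/2}\rceil$ is the simplest repair. It keeps the two totals per action used by $T1$ and multiplies both by $1-1/L$ before each addition. Their means then remain bounded in time, which addresses the implementation difficulty raised in [1, Section VI].

iii) The harmonic memory needs no tuning to the step size. Since $W_m$ grows only logarithmically, however, the step sizes required by the proof are extremely small.

iv) For arbitrary memories depending on $a$, (C1) and (C2) have been proved sufficient. Necessity is claimed only for the classes in Theorem 4.

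## Appendix: Proofs of Lemmas 1–3

### A. Preliminary Estimates

*A martingale bound:* Let $X_m$ be adapted, with conditional means $\mu_m$, and let $K_0$ be independent of $a$. Suppose either that

- $|X_m|\le K_0$ and the conditional mean of $X_m^2$ is at most $K_0V_m$, with $V_m\ge0$ predictable; or
- the conditional mean of $e^{|X_m|/K_0}$ is at most $K_0$, and $V_m=1$.

Then for each $\delta>0$, w.o.p.,
$$\Big|\sum_{m\le n}(X_m-\mu_m)\Big|\le\delta\Big(\sum_{m\le n}V_m+\frac1a\Big)\quad\text{for all }n. \tag{A.1}$$
Indeed, a second-order expansion shows that $\exp\sum_{m\le n}[\pm\sigma(X_m-\mu_m)-\sigma\delta V_m]$ is a supermartingale for a small fixed $\sigma>0$. The maximal inequality bounds the probability of failure by $2e^{-\sigma\delta/a}$.

*Cycle lengths:* Starting from $\{i\}$, repeatedly adjoin every state all of whose actions enter the current set with positive probability. If this stopped short of the whole state space, some policy would leave the complement closed, contrary to Assumption 1. Hence, under any history-dependent control, $i$ is reached within $N$ steps with probability bounded below. Cycle lengths therefore have uniformly geometric conditional tails.

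*Cycle means:* Fix $(i,k)$, and let $\mathcal G_{m-1}$ be the history through the choice of action at time $s_m$. On $\{s_m<\infty\}$,
$$\big|E[R_m\mid\mathcal G_{m-1}]-R^i_k(p(s_m))\big|\le Ka, \tag{A.2}$$
and likewise for $T_m$.

To see this, let $h(j)$ be the expected reward collected from $j$ until $i$ is reached under the fixed policy $p(s_m)$, with $h(i)=0$. Add $h$ of the current state to the reward collected so far in the cycle. This sum has mean $R^i_k(p(s_m))$ after the first step and equals $R_m$ at the end. After $t$ steps each action probability has moved by at most $at$, so the next expected increment is at most $Kat$ in absolute value. The total error is at most $KaE[T_m^2\mid\mathcal G_{m-1}]$, which gives (A.2). Durations are the case of unit rewards.

### B. Proof of Lemma 1

The argument uses Lindley's recursion [13] with an exponential drift bound. Let $\xi_m$ be one of the four sequences
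$$\pm[R_m-R^i_k(p(s_m))],\qquad\pm[T_m-T^i_k(p(s_m))],$$
taken to be zero if $s_m=\infty$. Put $\eta=\delta/8$, $Z_0=0$, and $Z_m=(Z_{m-1}+\xi_m-\eta)^+$.

The sum of the last $j$ of $\xi_1,\dots,\xi_m$ is at most $\eta j+Z_m$. The vector $(w_1,\dots,w_m)$ is a convex combination of vectors $(1,\dots,1,0,\dots,0)$. Hence
$$\sum_{j\le m}w_j\xi_{m+1-j}\le\eta W_m+Z_m .$$
The denominator of (1) is at least $W_m$, and $0\le\bar\beta_m\le1$. Therefore
$$|\beta_m-\bar\beta_m|\le2\eta+2\max Z_m/W_m, \tag{A.3}$$
where the maximum is over the four sequences.

By the geometric tails and (A.2), there are $\sigma>0$ and $\rho<1$ such that $E[e^{\sigma(\xi_m-\eta)}\mid\mathcal G_{m-1}]\le\rho$ for all small $a$. Thus $Y_m=e^{\sigma Z_m}$ satisfies
$$E[Y_{m+1}\mid\mathcal G_m]\le1+\rho Y_m,\qquad EY_m\le1/(1-\rho).$$
Let $\kappa=(1-\rho)/2$ and $C=1+1/(\kappa\eta)$. Then
$$E[C+Y_{m+1}\mid\mathcal G_m]\le(C+Y_m)\big(1+\kappa\eta-\kappa\mathbf 1\{Y_m\ge C\}\big).$$
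For each $m_0$, the process
$$(C+Y_m)\exp\Big(\kappa\sum_{l=m_0}^{m-1}\big[\mathbf 1\{Y_l\ge C\}-\eta\big]\Big),\qquad m\ge m_0,$$
is therefore a positive supermartingale with uniformly bounded mean. The sum in the exponent ever exceeds $\eta/a$ with probability $O(e^{-\kappa\eta/a})$. A union bound over $m_0\le a^{-4}$ shows that w.o.p. $\mathbf 1\{Y_m\ge C\}$ is $\eta$-sparse.

Suppose $m\ge\eta/a$ and all four $Y_m$ are below $C$. Then (C1) and (A.3) give $|\beta_m-\bar\beta_m|\le3\eta$ for small $a$. At the remaining indices the error is at most one, and their indicator is $5\eta$-sparse. The errors are thus $8\eta$-sparse. ∎

### C. Proof of Lemma 2

By (2), $q_{m+1}=q_m+a\beta_m(\chi_m-q_m)$. Put $X_m=g(\chi_m-q_m)-\Delta|\chi_m-q_m|$. The definition of the defect gives
$$q_{m+1}-q_m\le a\big[X_m+\chi_md_m+q_md_m\big]. \tag{A.4}$$
All sums below run over $\nu\le m\le n$. Write $Q=\sum q_m$ and $U=\sum\chi_m$. The proof has four steps.

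i) *The exceptional events.* The conditional mean of $X_m$ is $-2\Delta q_m(1-q_m)$, and that of $X_m^2$ is at most $q_m$. By (A.1), w.o.p., for all finite $n$,
$$\sum X_m\le-2\Delta\sum q_m(1-q_m)+\delta(Q+1/a),\qquad U\le Q+\delta(Q+1/a). \tag{A.5}$$

Count cycles from $\nu$ on. Consider the event that the $j$th use of $B$ follows a run of exactly $L$ other cycles and occurs when $q_m\le e^{-a\Delta L}$. For given $j$ and $L$, the cycle in question is identified before its action is drawn, so the probability is at most $e^{-a\Delta L}$. Hence w.o.p. no such event occurs with $j\le a^{-2}$ and $L\ge a^{-2}$.

The rest is a deterministic induction on $n$. Assume (5) for $n-1$; when $n=\nu$, only $q_\nu\le\theta$ is needed. In particular, $q_m\le9/16$ for $\nu\le m\le n$.

ii) *The uses of $B$ occur early.* Adding the sparseness bounds of the actions shows that the total defect in an interval $I\subset[\nu,n]$ with $\min I\le a^{-4}$ is at most $\delta(|I|+r/a)$. Suppose such an interval has length $L\ge a^{-2}$ and contains no use of $B$. Its responses sum to at least
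$$2\Delta L-\delta(L+r/a)\ge\Delta L,$$
so that $q\le e^{-a\Delta L}$ at its end.

There are at most $1/(a\Delta)$ uses of $B$ in $[\nu,n-1]$. Taking them in order and using step i), each is preceded by a run shorter than $a^{-2}$. For small $a$ they all have index below $a^{-4}-1$.

iii) *The effect of the defects.* Sparseness for the actions in $B$ gives $\sum\chi_md_m\le\delta(U+r/a)$.

For $0<y<1$, split $\{m\in[\nu,n]:q_m>y\}$ into maximal intervals. Each begins at $\nu$ or just after a use of $B$, and hence at an index at most $a^{-4}$. The integral over $y$ of the number of intervals is $q_\nu$ plus the upward variation of $q$ on $[\nu,n]$. This is at most $1+aU$. Integrating the interval bound over $y$ gives
$$\sum q_md_m\le\delta Q+\frac{\delta r}a(1+aU).$$

iv) *The balance.* Sum (A.4), and use (A.5), step iii), $1-q_m\ge7/16$, and $U\le2Q+1/a$. The result is
$$q_{n+1}\le\theta-\tfrac78a\Delta Q+6r\delta(aQ+1).$$
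Since $6r\delta=\Delta\theta/8$,
$$q_{n+1}+\tfrac34a\Delta Q\le\tfrac98\theta .$$
Thus $q_{n+1}\le9\theta/8$ and $Q\le3\theta/(2a\Delta)$. By (A.5), $U\le2\theta/(a\Delta)$. This proves (5) for finite $n$, and the case $n=\infty$ follows in the limit. ∎

### D. Proof of Lemma 3

Fix $\delta,\lambda>0$, put $\ell=\lceil\lambda/a\rceil$, and let $n\le H/a$. At most $n$ cycles of $(i,k)$ are complete at time $n$. For each of them, compare (4) with $J^i_k(p(s_m))$.

Lags up to $\ell$ contribute an error of at most $Ka(s_m-s_{\max\{1,m-\ell\}})$, and these errors sum over $m$ to at most $Ka\ell n$. Larger lags contribute at most $Knw_\ell/W_\ell$ for each $m$. With Lemma 1, w.o.p.,
$$a\sum_m\big|\beta_m-J^i_k(p(s_m))\big|\le\delta(H+1)+KH(\lambda+a)+\frac{KH^2}\lambda\cdot\frac{\ell w_\ell}{W_\ell}. \tag{A.6}$$
By (C2), the right side is as small as desired if $\delta$ and $\lambda$, and then $a$, are small.

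Let $G(p,i,k)$ have $i$th block $J^i_k(p)(e_k-p^i)$ and all other blocks zero. The vector $p^i$ is constant during a cycle of state $i$, and at most $N$ cycles are unfinished at time $n$. Hence
$$p(n)=p(0)+a\sum_{t<n}G(p(t),x_t,u_t)$$
up to an error of $Ka$ plus $K$ times the bound in (A.6).

The remaining step is the Poisson equation method [14]. The stationary mean of $G$ under a fixed $p$ is $F(p)$. The equations
$$h(p,i)-\sum_{k,j}p^i_kt^i_j(k)h(p,j)=\sum_kp^i_kG(p,i,k)-F(p),\qquad h(p,N)=0,$$
therefore have a unique solution, which is smooth on $S$. The variables
$$G(p(t),x_t,u_t)-F(p(t))+h(p(t),x_{t+1})-h(p(t),x_t)$$
are bounded martingale differences. The terms in $h$ sum over $t<n$ to at most $K(1+an)$ in norm.

By (A.1), w.o.p. the quantity $p(n)-p(0)-a\sum_{t<n}F(p(t))$ is smaller than any prescribed constant, uniformly for $n\le H/a$. The corresponding quantity for $f(an)$ is $O(a)$. Since $F$ is Lipschitz on $S$, Gronwall's inequality completes the proof. ∎
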